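\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\renewcommand{\qedsymbol}{$\blacksquare$}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rk}{\mathbf{r}_k}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\greg}{\gamma_{\mathrm{reg}}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{center}
\Large{\scshape Exact Rate Exponents and an Optimal Kernel for Consensual Aggregation in Regression}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
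In this article, we determine the rate of convergence that a kernel-based consensual aggregate inherits from its $M$ basic machines. The response and the machines are bounded, and the $m$th machine has excess risk $O(\ell^{-a_m})$, where $\ell$ is the size of the aggregation sample. No smoothness or density assumption is made. For every $M$ and every $(a_1,\dots,a_M)$, we find, up to logarithmic factors, the best worst-case rate attainable with a bounded kernel that is a nonincreasing function of a fixed norm. The lower bound holds even if the kernel and the bandwidth are chosen from the data. The upper bound is attained by an explicit heavy-tailed kernel, whose parameters can be selected by validation. We also find the exact exponent for the window, the Gaussian and the other usual kernels, which can be polynomially suboptimal as soon as $M\ge4$. If all machines have exponent $a\le1$, the exponent of the usual kernels tends to $a/2$ as $M$ grows, while the optimal one never falls below $a-a^2/2$. Finally, when the predictions are close in mean square to an unknown low-dimensional set, the new kernel competes with every Lipschitz combination of the machines, with constants and remainder independent of $M$.
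\end{abstract}

\noindent\emph{Keywords:} Consensual aggregation, optimal kernel, rate of convergence, regression.

\bigskip
\noindent\emph{2010 Mathematics Subject Classification:} 62G08, 62G20, 62C20

\section{Introduction}

Classical aggregation selects one of several estimators, or forms a convex or linear combination of them. Its optimal rates are well understood (see \cite{Nem00}, \cite{Tsy03} and \cite{Cat04}). Consensual aggregation works differently. Two inputs are considered close when the estimators, called machines, make similar predictions at both, and the responses of the sample points close to the query are averaged. The idea is due to \cite{Moj99} in classification and to \cite{cobra} in regression. Variants were proposed by \cite{FM19} and \cite{GS20}.

Suppose that there are $M$ machines and $\ell$ aggregation points, and that the conditional mean of the response given the predictions is Lipschitz. \cite{cobra} showed that, with a window kernel, the risk of the aggregate exceeds that of the best machine by $O(\ell^{-2/(M+2)})$. \cite{Has20} extended the method to regular kernels and proved that it inherits consistency from the machines. His remainder is $O(\ell^{-4/(M^2+2M+4)})$ under a polynomial tail condition, and its exponent approaches $2/(M+2)$ under exponential tails (see also \cite{Has23}). His experiments show that the choice of the kernel has a marked effect.

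These bounds leave two questions open. First, they treat the vector of predictions as an arbitrary point of $\R^M$, although accurate machines must nearly agree. They become uninformative as $M$ grows, and they do not tell us which \emph{rate} is inherited from machines of given accuracies. Second, they give no reason to use any kernel other than the window, and do not tell us which kernel is best.

We answer both questions in the worst-case sense, up to logarithmic factors, for bounded responses and machines and for bounded kernels that are nonincreasing functions of a fixed norm. Let the excess risks of the machines be $O(\ell^{-a_m})$ with $0\le a_1\le\dots\le a_M$. The best attainable rate is $\ell^{-\gamma^*}$, where $\gamma^*$ is the largest $\gamma\in[0,a_M]$ such that
\begin{equation}\label{eq:star}
(p+2)\gamma\le 2+\sum_{m=1}^{p-1}\Big\lceil\frac{p-m}{2}\Big\rceil(a_m-\gamma)_+\qquad\text{for }p=1,\dots,M.
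\end{equation}
All seven kernels compared by \cite{Has20} have, with their best bandwidth, the rate $\ell^{-\greg}$, where $\greg$ is the largest $\gamma\in[0,a_M]$ such that
\begin{equation}\label{eq:reg}
(p+2)\gamma\le 2+\sum_{m=1}^{p-1}(a_m-\gamma)_+\qquad\text{for }p=1,\dots,M.
\end{equation}
The two exponents coincide for $M\le3$ and may differ for $M\ge4$. The shape of the kernel therefore affects the exponent, and light tails are in general not optimal.

The reason is a conflict between two effects. A risk bound allows the machines to disagree strongly on a small set of inputs. Such inputs are \emph{isolated} in the space of predictions, and a light-tailed kernel predicts them from very few responses. A heavy tail supplies more responses, but it lets well-populated regions \emph{attract} the estimate at distant points. Balancing the two effects at every scale gives a recursion whose solution is the optimal kernel.

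The upper bound is related to the adaptation of local methods to intrinsic dimension (\cite{BL07}, \cite{Kpo11}, \cite{KG13}). Those works assume that the design is locally low-dimensional. Here it is only close in mean square to a low-dimensional set, and this is what produces the new exponents. Weights with power tails have been studied for other purposes, for instance by \cite{DGK98}. Our proofs borrow the covering argument of \cite{DK89} and the modified maximal function of \cite{NTV98}. To our knowledge, the exponents \eqref{eq:star} and \eqref{eq:reg}, the optimal kernel and the lower bounds are new.

Section~\ref{sec:theory} defines the kernel and states the main results. Section~\ref{sec:tuning} deals with the data-driven choice of its parameters. Section~\ref{sec:examples} works out some special cases, and Section~\ref{sec:conclusion} concludes. The proofs are given in Section~\ref{sec:proofs}.

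\section{The combining estimator and its optimal kernel}
\label{sec:theory}

\subsection{Notation}

Let $(X,Y)$ take values in $\R^d\times[-1,1]$, and let $g^*(x)=\E[Y|X=x]$. A sample of $n=k+\ell$ independent copies of $(X,Y)$ is divided into $\mathcal D_k$ and $\mathcal D_\ell=\{(X_i,Y_i)\}_{i=1}^\ell$, with $\ell\ge2$. The machines $r_{k,1},\dots,r_{k,M}$ are built from $\mathcal D_k$ and take values in $[-1,1]$. We use the following notation.
\begin{itemize}
\item $\rk(x)=(r_{k,1}(x),\dots,r_{k,M}(x))$ is the vector of predictions.
\item $\|z\|=(M^{-1}\sum_{m}z_m^2)^{1/2}$ is the normalized Euclidean norm on $\R^M$, so that $\|\rk(x)\|\le1$. Balls, diameters and Lipschitz constants refer to this norm.
\item $g^*(\rk(X))=\E[Y|\rk(X),\mathcal D_k]$ is the best combination of the machines.
\item $\Risk(g)=\E|g(X)-g^*(X)|^2$ is the excess risk of an estimator $g$, the expectation including the sample.
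\end{itemize}
For a kernel $K$ and a bandwidth $h>0$, put $K_h(z)=K(z/h)$. The aggregate of \cite{Has20} is
\begin{equation}\label{eq:agg}
g_n(\rk(x))=\frac{\sum_{i=1}^\ell K_h(\rk(X_i)-\rk(x))\,Y_i}{\sum_{i=1}^\ell K_h(\rk(X_i)-\rk(x))},
\end{equation}
where $0/0=0$. We write $\Risk(g_n)$ for $\Risk(g_n\circ\rk)$. For any square integrable $f$, which may depend on the sample, orthogonality gives
\begin{equation}\label{eq:pyth}
\Risk(f\circ\rk)=\E|g^*(\rk(X))-g^*(X)|^2+\E|f(\rk(X))-g^*(\rk(X))|^2 .
\end{equation}

Fix any norm $\|\cdot\|_\circ$ on $\R^M$. A \emph{decreasing kernel} is a function $K(z)=\phi(\|z\|_\circ)$, where $\phi:[0,\infty)\to[0,1]$ is nonincreasing and $\phi(0)=1$. It is \emph{regular} if $0<\int K<\infty$. The naive, Epanechnikov, bi-weight, tri-weight, truncated Gaussian, Gaussian and 4-exponential kernels are all regular, and they satisfy $\int\|z\|^2K(z)\,dz<\infty$.

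Let $\ba=(a_1,\dots,a_M)$ with $0\le a_1\le\dots\le a_M$. The class $\mathcal P_\ell(\ba)$ consists of all laws of $(X,Y)$, in any dimension $d$, together with machines such that
\[
\Risk(r_{k,m})\le4\ell^{-a_m},\qquad m=1,\dots,M.
\]
When $a_m=0$, nothing is required of the $m$th machine. When $k$ and $\ell$ are proportional, $a_m$ is its usual rate exponent.

We now define the new kernel. Given $\bq=(q_0,\dots,q_{M-1})$ with $1=q_0\ge q_1\ge\dots\ge q_{M-1}>0$, set
\[
v_1=v_2=1,\qquad v_{p+2}=q_{p-1}v_p\quad(1\le p\le M),
\]
and
\begin{equation}\label{eq:kernel}
K^{\bq}(z)=\phi_{\bq}(\|z\|),\qquad \phi_{\bq}(t)=\prod_{p=1}^{M+2}\min\Big\{1,\frac1{v_pt}\Big\}.
\end{equation}
Thus $\phi_{\bq}$ is a piecewise power function whose exponent of decay increases in steps up to $M+2$.

The agreement between the machines is described by a covering condition. Let
\[
H_{\bq}(t)=\prod_{m=0}^{M-1}\max\{1,q_mt\}.
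\]
A Borel function $e:\R^M\to[0,\infty)$ is a \emph{$(\bq,B)$-gauge} if, for all $y\in\R^M$ and $0<u\le\lambda$, the set
\[
G(y,\lambda)=\{z:\|z-y\|\le\lambda,\ e(z)\le\lambda\}
\]
can be covered by at most $BH_{\bq}(\lambda/u)$ sets of diameter at most $u$. One may think of $G(y,\lambda)$ as a box with sides $q_0\lambda,\dots,q_{M-1}\lambda$. The gauge is used only in the analysis.

\subsection{Theoretical performance}

The upper bounds for $K^{\bq}$ all come from the following inequality.

\begin{prop}\label{prop:oracle}
Let $g_n$ be the aggregate \eqref{eq:agg} with kernel $K^{\bq}$ and bandwidth $h\in(0,1]$. Suppose that at most $N$ of the numbers $v_p$ exceed $h/4$. Let $e$ be a $(\bq,B)$-gauge and let $f:\R^M\to\R$ be $L$-Lipschitz; both may depend on $\mathcal D_k$. Then
\begin{align*}
\E|g_n(\rk(X))-g^*(\rk(X))|^2\le C\Big[&\E|f(\rk(X))-g^*(\rk(X))|^2+\frac{h^2}{\ell\,\phi_{\bq}(1/h)}\\
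&+(1+L^2)\Big(\E\, e(\rk(X))^2+h^2\log\frac4h\Big)\Big],
\end{align*}
where $C$ depends only on $B$ and $N$.
\end{prop}

The second term is at most $h^2$ when $\phi_{\bq}(1/h)\ge1/\ell$. For the parameters chosen below, this requirement is exactly \eqref{eq:star}. Our main theorem shows that no decreasing kernel has a better exponent.

\begin{theorem}\label{thm:optimal}
Fix $M\ge1$ and $\ba$, and let $\gamma^*$ be given by \eqref{eq:star}.
\begin{enumerate}
\item[(i)] Use the kernel $K^{\bq}$ with $h=\ell^{-\gamma^*/2}$ and $q_m=\ell^{-(a_m-\gamma^*)_+/2}$ for $1\le m<M$. Then, on the whole of $\mathcal P_\ell(\ba)$,
\[
\Risk(g_n)\le C\,\ell^{-\gamma^*}\log\ell ,
\]
where $C$ depends only on $M$.
\item[(ii)] Fix a norm $\|\cdot\|_\circ$. For every sufficiently large $\ell$, there is a member of $\mathcal P_\ell(\ba)$ for which
\[
\Risk(g_n)\ge\ell^{-\gamma^*}(\log\ell)^{-11}
\]
for every choice of a decreasing kernel and a bandwidth. The choice may depend on the sample and on the law of $(X,Y)$.
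\end{enumerate}
\end{theorem}

Putting $\gamma=a_M$ in \eqref{eq:star} shows that $\gamma^*=a_M$ if and only if $a_M\le2/(M+2)$. Beyond this threshold, no decreasing kernel inherits the rate of the best machine in the worst case, even when all machines are equally accurate.

The next theorem concerns the usual practice, in which the shape of the kernel is fixed and only the bandwidth is tuned.

\begin{theorem}\label{thm:regular}
Fix $M\ge1$, $\ba$ and a regular decreasing kernel $K$, and let $\greg$ be given by \eqref{eq:reg}.
\begin{enumerate}
\item[(i)] If $\int\|z\|^2K(z)\,dz<\infty$ and $h=\ell^{-\greg/2}$, then $\Risk(g_n)\le C\ell^{-\greg}$ on the whole of $\mathcal P_\ell(\ba)$, where $C$ depends only on $M$ and $K$.
\item[(ii)] For every sufficiently large $\ell$, there is a member of $\mathcal P_\ell(\ba)$ for which $\Risk(g_n)\ge\ell^{-\greg}(\log\ell)^{-11}$ for every choice of the bandwidth. The choice may depend on the sample and on the law of $(X,Y)$.
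\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:lip}
Whenever the exponent is smaller than $a_M$, both lower bounds are proved with $r_{k,M}=g^*$. The best combination is then a coordinate function. These lower bounds therefore hold under the Lipschitz assumption of \cite{cobra} and \cite{Has20}, and they apply to the remainder terms of those papers.
\end{remark}

The agreement of the machines is useful even if none of them is accurate. Let $s\ge1$ be an integer. We say that a nonempty closed set $S\subset\R^M$ has \emph{dimension $(s,B)$} if, for all $0<u\le\lambda$, each subset of $S$ of diameter at most $\lambda$ can be covered by $B(\lambda/u)^s$ balls of radius $u$. For $a>0$, put
\[
\gamma_s(a)=\min_{p\ge1}\frac{2+a\lfloor p^2/4\rfloor}{p+s+1+\lfloor p^2/4\rfloor},
\]
where $p$ ranges over the integers. The terms tend to $a$ from below, so the minimum is attained and $\gamma_s(a)<a$.

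\begin{theorem}\label{thm:free}
Let $M\ge s$ and $\gamma=\gamma_s(a)$. Use the kernel $K^{\bq}$ with $h=\ell^{-\gamma/2}$, $q_m=1$ for $m<s$, and $q_m=\ell^{-(a-\gamma)/2}$ for $m\ge s$. Suppose that
\[
\E\dist(\rk(X),S)^2\le\ell^{-a}
\]
for some unknown set $S$ of dimension $(s,B)$, which may depend on $\mathcal D_k$. Then, for every $L$-Lipschitz function $f$,
\[
\Risk(g_n)\le C\big[\Risk(f\circ\rk)+\ell^{-\gamma}\log\ell\big].
\]
If the best combination is itself an $L$-Lipschitz function of $\rk(X)$, then
\[
\Risk(g_n)\le\min_{1\le m\le M}\Risk(r_{k,m})+C\ell^{-\gamma}\log\ell .
\]
The constant $C$ depends on $(a,s,B,L)$ and not on $M$.
\end{theorem}

This exponent cannot be improved by another decreasing kernel. Indeed, let $a_m=0$ for $m<s$ and $a_m=a$ for $m\ge s$. Then $\gamma^*=\gamma_s(a)$ for large $M$, and the law constructed for Theorem~\ref{thm:optimal}(ii) satisfies the assumptions with $S=\{z_s=\dots=z_M\}$, $B=3^s$ and $L=\sqrt M$.

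\begin{remark}\label{rem:smooth}
The smooth profile $\prod_{p=1}^{M+2}(1+v_p^2t^2)^{-1/2}$ lies between $2^{-(M+2)/2}\phi_{\bq}$ and $\phi_{\bq}$. The proof of Proposition~\ref{prop:oracle} is unaffected, apart from constants, by such a change, so Theorem~\ref{thm:optimal}(i) holds for this profile too. When $q_1=\dots=q_{M-1}=q<1$, it is a truncation of the infinite product
\[
\frac1{\sqrt{1+t^2}}\prod_{j\ge0}\frac1{1+q^{2j}t^2}.
\]
The product over $j$ is the $q$-exponential $e_{q^2}(-t^2)$, a classical $q$-analogue of the Gaussian function (see \cite{GR04}).
\end{remark}

\section{Estimation of the bandwidth and shape parameters}
\label{sec:tuning}

The kernel $K^{\bq}$ treats the machines symmetrically, so their ranking need not be known. Their rates need not be known either.

Divide $\mathcal D_\ell$ into two parts of sizes $\lceil\ell/2\rceil$ and $\lfloor\ell/2\rfloor$. On the first part, compute \eqref{eq:agg} with $K^{\bq}$ for all $h$ and $q_1\ge\dots\ge q_{M-1}$ that are powers of two in $[1/\ell,1]$. Let $\widehat g_n$ be the candidate with the smallest quadratic error on the second part.

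\begin{prop}\label{prop:adapt}
There is a constant $C$, depending only on $M$, such that $\Risk(\widehat g_n)\le C\ell^{-\gamma^*}\log\ell$ on $\mathcal P_\ell(\ba)$ for all $\ba$ simultaneously.
\end{prop}

\section{Examples}
\label{sec:examples}

\subsection{One accurate machine}

If $a_1=\dots=a_{M-1}=0$, then $\gamma^*=\greg=\min\{a_M,2/(M+2)\}$. This is the classical exponent. It is thus the exact answer when nothing is known about the other machines.

\subsection{Equally accurate machines}

Let $a_1=\dots=a_M=a$. Since $\sum_{j=1}^{p-1}\lceil j/2\rceil=\lfloor p^2/4\rfloor$, we obtain
\[
\greg=\min\Big\{a,\ \frac23,\ \frac{2+a(M-1)}{2M+1}\Big\},\qquad
\gamma^*=\min\Big\{a,\ \min_{1\le p\le M}\frac{2+a\lfloor p^2/4\rfloor}{p+2+\lfloor p^2/4\rfloor}\Big\}.
\]
We have $\greg<\gamma^*$ exactly when $M\ge4$ and $2/(M+2)<a<4/3$. For $a\le4/3$, $\greg$ tends to $a/2$ as $M\to\infty$, so the usual kernels keep little more than the square root of the rate of the machines.

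In contrast, $\gamma^*$ equals $\gamma_1(a)$ for all large $M$. This function of $a$ is piecewise affine, with infinitely many pieces accumulating at zero. Moreover, for every $M$,
\[
a-\gamma^*\le\sup_{p\ge1}\frac{(a(p+2)-2)_+}{(p+2)^2/4}\le\frac{a^2}2 .
\]
Table~\ref{tab:exponents} gives the values for $a=1/2$.

\begin{table}[h!]
\centering\small
\begin{tabular}{l|ccccc}
\hline\hline
$M$ & 3 & 5 & 10 & 50 & $\infty$\\
\hline
$4/(M^2+2M+4)$, \cite{Has20} & 0.211 & 0.103 & 0.032 & 0.002 & 0\\
$2/(M+2)$, \cite{cobra} & 0.400 & 0.286 & 0.167 & 0.038 & 0\\
$\greg$, usual kernels & 0.429 & 0.364 & 0.310 & 0.262 & $1/4$\\
$\gamma^*$, optimal kernel & 0.429 & 0.385 & 0.381 & 0.381 & $8/21$\\
\hline\hline
\end{tabular}
\caption{Rate exponents when every machine has excess risk $O(\ell^{-1/2})$. The first two rows are the earlier upper bounds, which also require the Lipschitz assumption.}
\label{tab:exponents}
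\end{table}

\subsection{Distorted machines}

Suppose that $\E\|\rk(X)-\Phi(g^*(X))\|^2\le\ell^{-a}$ for an unknown map $\Phi:[-1,1]\to\R^M$ with $L^{-1}|t-t'|\le\|\Phi(t)-\Phi(t')\|\le L|t-t'|$. None of the machines need be consistent. Apply Theorem~\ref{thm:free} with $S$ the image of $\Phi$ and $f$ an $L$-Lipschitz extension of $\Phi^{-1}$. It gives $\Risk(g_n)\le C\ell^{-\gamma_1(a)}\log\ell$ with $C=C(a,L)$, however many machines there are.

\section{Conclusion}
\label{sec:conclusion}

For bounded data, we have found the worst-case rate exponent of the aggregate \eqref{eq:agg} as a function of the accuracies of all its machines, both for the usual kernels and for the best decreasing kernel. Accurate machines offset much of the cost of their number, and the full benefit requires a kernel whose tail is adapted to their disagreement.

The upper and lower bounds differ by powers of $\log\ell$. The lower bounds use a law that depends on $\ell$, and they concern the weights \eqref{eq:agg} with a norm fixed in advance. They do not cover bandwidths that vary with the query, or a metric learned from the responses as in \cite{CL19}. They also do not cover classical aggregation, which matches the best machine but cannot correct nonlinear distortions. We have not tested the new kernel numerically, and it would be interesting to know whether the gradient method of \cite{Has20} can replace the grid of Section~\ref{sec:tuning}.

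\section{Proofs}
\label{sec:proofs}

In the upper bounds, we work conditionally on $\mathcal D_k$ and integrate over it at the end. Let $Z=\rk(X)$ and $Z_i=\rk(X_i)$. Let $\mu$ be the law of $Z$, let $\eta(z)=\E[Y|Z=z]$, and let $\|\cdot\|_\mu$ be the norm of $L^2(\mu)$. For a kernel with values in $[0,1]$ that is positive near the origin, put
\[
D(z)=\int K_h(z-y)\,\mu(dy),\qquad Tu(z)=\frac1{D(z)}\int K_h(z-y)u(y)\,\mu(dy),
\]
and
\[
J=\iint\frac{\|z-y\|^2K_h(z-y)}{D(z)}\,\mu(dz)\,\mu(dy).
\]
The function $D$ is positive $\mu$-almost everywhere. We start with two lemmas.

\begin{lemma}\label{lem:decomp}
For every $L$-Lipschitz function $f$,
\[
\E|g_n(Z)-\eta(Z)|^2\le4\Big[\|T(\eta-f)\|_\mu^2+\|\eta-f\|_\mu^2+L^2J+\int\min\Big\{4,\frac{32}{\ell D}\Big\}d\mu\Big].
\]
\end{lemma}

\begin{proof}
Write $g_n-\eta=(g_n-T\eta)+T(\eta-f)+(Tf-f)+(f-\eta)$. Jensen's inequality gives $\|Tf-f\|_\mu^2\le L^2J$. For the first term, fix $z$ and set
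\[
\widehat D=\frac1\ell\sum_iK_h(z-Z_i),\qquad \widehat A=\frac1\ell\sum_iK_h(z-Z_i)\big(Y_i-T\eta(z)\big).
\]
The summands of $\widehat A$ are centered and $K^2\le K$. Hence $\E\widehat A^2\le4D(z)/\ell$, and Chebyshev's inequality gives $\mathbb P(\widehat D<D(z)/2)\le4/(\ell D(z))$. We always have $|g_n(z)-T\eta(z)|\le2$, and this difference is $|\widehat A|/\widehat D$ when $\widehat D>0$. Splitting according to whether $\widehat D\ge D(z)/2$ yields $\E|g_n(z)-T\eta(z)|^2\le32/(\ell D(z))$.
\end{proof}

The second lemma contains the property for which $\phi_{\bq}$ was designed. Put
\[
P_p=q_0\cdots q_{p-1}\quad(0\le p\le M),\qquad w_p=v_1\cdots v_p\quad(0\le p\le M+2),
\]
with empty products equal to one. By induction, $(v_p)$ is nonincreasing and $v_{p+1}v_{p+2}=P_p$. Therefore
\begin{equation}\label{eq:w}
w_0=w_1=1,\qquad w_{p+2}=w_pP_p=\prod_{m=1}^{p-1}q_m^{\lceil(p-m)/2\rceil},
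\end{equation}
and
\begin{equation}\label{eq:max}
\frac1{\phi_{\bq}(t)}=\max_{0\le p\le M+2}w_pt^p,\qquad H_{\bq}(t)=\max_{0\le p\le M}P_pt^p .
\end{equation}

\begin{lemma}\label{lem:key}
For every $t\ge1$, there is $u\in[1,t]$ such that
\[
\frac{H_{\bq}(t/u)}{\phi_{\bq}(u)}\le\frac1{t^2\phi_{\bq}(t)}.
\]
Consequently, if $K=K^{\bq}$ and $e$ is a $(\bq,B)$-gauge, then for all $y$ and all $\lambda\ge h$,
\begin{equation}\label{eq:key}
\int_{G(y,\lambda)}\frac{\mu(dz)}{D(z)}\le\frac{Bh^2}{\lambda^2\phi_{\bq}(\lambda/h)}.
\end{equation}
\end{lemma}

\begin{proof}
Set $q_M=0$. The sequence $v_jq_{j-1}$, $1\le j\le M+1$, is nonincreasing from $1$ to $0$. Let $p\le M$ be the last index with $v_pq_{p-1}t\ge1$. Then $1/v_p\le q_{p-1}t$ and $q_pt<1/v_{p+1}$, so the intervals $[1/v_p,1/v_{p+1}]$ and $[q_pt,q_{p-1}t]$ have a common point $u\in[1,t]$. At this point, $1/\phi_{\bq}(u)=w_pu^p$ and $H_{\bq}(t/u)=P_p(t/u)^p$. Their product is $w_{p+2}t^p$, which is at most $1/(t^2\phi_{\bq}(t))$ by \eqref{eq:max}.

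Now take $t=\lambda/h$, and partition $G(y,\lambda)$ into at most $BH_{\bq}(t/u)$ Borel sets of diameter at most $hu$. On such a set $A$, we have $D\ge\phi_{\bq}(u)\mu(A)$. Each set therefore contributes at most $1/\phi_{\bq}(u)$ to the integral.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:oracle}]
We bound the terms of Lemma~\ref{lem:decomp}, writing $\phi=\phi_{\bq}$. For $t\le4/h$, at most $N$ factors in \eqref{eq:kernel} differ from one. Hence
\begin{equation}\label{eq:doubling}
\phi(t/c)\le c^N\phi(t)\qquad(c\ge1,\ t\le4/h).
\end{equation}

\emph{The operator $T$.} With open balls $\mathcal B(z,r)$, define
\[
u^\sharp(z)=\sup_{r>0}\frac1{\mu(\mathcal B(z,3r))}\int_{\mathcal B(z,r)}|u|\,d\mu .
\]
This is the maximal function of \cite{NTV98}, and we recall why its norm does not depend on $M$. A compact subset of $\{u^\sharp>\alpha\}$ is covered by finitely many balls $\mathcal B$ with $\int_{\mathcal B}|u|\,d\mu>\alpha\mu(3\mathcal B)$. By Vitali's lemma, it is covered by the triples of a disjoint subfamily. Thus $\mu(u^\sharp>\alpha)\le\alpha^{-1}\int|u|\,d\mu$. Since also $u^\sharp\le\sup|u|$, we get $\mu(u^\sharp>\alpha)\le2\alpha^{-1}\int_{|u|>\alpha/2}|u|\,d\mu$. Integration against $2\alpha\,d\alpha$ gives $\|u^\sharp\|_\mu^2\le8\|u\|_\mu^2$.

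Write $\phi(t/h)=\nu((t,\infty))$ for a probability measure $\nu$. For $z$ in the support of $\mu$,
\begin{align*}
D(z)|Tu(z)|&\le\int\!\!\int_{\mathcal B(z,r)}|u|\,d\mu\,\nu(dr)\le u^\sharp(z)\int\mu(\mathcal B(z,3r))\,\nu(dr)\\
&=u^\sharp(z)\int\phi\Big(\frac{\|z-y\|}{3h}\Big)\mu(dy)\le3^Nu^\sharp(z)D(z).
\end{align*}
The last step uses \eqref{eq:doubling} and the fact that the support has diameter at most $2$. Therefore $\|T(\eta-f)\|_\mu^2\le8\cdot9^N\|\eta-f\|_\mu^2$.

\emph{The term $J$.} The pairs with $\|z-y\|\le\max\{h,e(z)\}$ contribute at most $h^2+\int e^2d\mu$. Every other pair satisfies $\lambda/2<\|z-y\|\le\lambda$ for some $\lambda=2^jh<4$ with $j\ge1$, and then $z\in G(y,\lambda)$. Integrate first in $z$. By \eqref{eq:key} and \eqref{eq:doubling}, the contribution of each $\lambda$ is at most
\[
\lambda^2\phi\Big(\frac\lambda{2h}\Big)\frac{Bh^2}{\lambda^2\phi(\lambda/h)}\le2^NBh^2 .
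\]
Hence $J\le h^2+\int e^2d\mu+2^NBh^2\log_2(4/h)$.

\emph{The variance.} The support of $\mu$ lies in the closed unit ball, so $\mu(G(0,1)^c)=\mu(e>1)\le\int e^2d\mu$. By \eqref{eq:key} with $y=0$ and $\lambda=1$,
\[
\int\min\Big\{4,\frac{32}{\ell D}\Big\}d\mu\le4\int e^2d\mu+\frac{32Bh^2}{\ell\phi(1/h)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:optimal}(i) and \ref{thm:regular}(i)]
Let $\gamma$ be $\gamma^*$ or $\greg$, as appropriate. Put $h=\ell^{-\gamma/2}$ and $q_m=\ell^{-(a_m-\gamma)_+/2}$. Take $f(z)=z_M$, which is $\sqrt M$-Lipschitz, and
\[
e(z)=\max_{m<M:\ a_m>\gamma}\frac{|z_m-z_M|}{q_m},
\]
with $e=0$ if there is no such $m$. In the coordinates $z_M,z_1-z_M,\dots,z_{M-1}-z_M$, the set $G(y,\lambda)$ lies in a box with sides $4\sqrt M\,q_m\lambda$, $0\le m<M$. Thus $e$ is a $(\bq,B)$-gauge with $B$ depending only on $M$.

Since $\E|r_{k,m}(X)-r_{k,M}(X)|^2\le16\ell^{-a_m}$, we have $\E\,e(Z)^2\le16Mh^2$. Also $\Risk(f\circ\rk)\le4\ell^{-a_M}\le4h^2$. By \eqref{eq:pyth}, this bounds both $\E|\eta(Z)-g^*(X)|^2$ and $\E|f(Z)-\eta(Z)|^2$. It remains to bound $\E|g_n(Z)-\eta(Z)|^2$.

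For Theorem~\ref{thm:optimal}, formula \eqref{eq:w} shows that \eqref{eq:star} is equivalent to $w_{p+2}h^{-(p+2)}\le\ell$ for $1\le p\le M$. The case $p=1$ gives $h^{-3}\le\ell$, which covers the first three terms of the maximum in \eqref{eq:max}. Hence $\phi_{\bq}(1/h)\ge1/\ell$, and Proposition~\ref{prop:oracle} applies with $N=M+2$.

For Theorem~\ref{thm:regular}, choose $b,c\in(0,1]$ such that $K(z)\ge b$ for $\|z\|\le c$. Partition $\R^M$ into congruent cubes $Q$ of diameter $ch$. On each of them, $D\ge b\mu(Q)$. For every $y$, it follows that
\[
\int\Big(1+\frac{\|z-y\|^2}{h^2}\Big)\frac{K_h(z-y)}{D(z)}\,\mu(dz)\le\frac1b\sum_Q\sup_{z\in Q}\Big(1+\frac{\|z-y\|^2}{h^2}\Big)K_h(z-y)\le C,
\]
because $K$ is decreasing and has a finite second moment. This gives $J\le Ch^2$ and, by Jensen's inequality, $\|Tu\|_\mu^2\le C\|u\|_\mu^2$. Next, \eqref{eq:reg} is equivalent to $P_ph^{-p}\le\ell h^2$ for $1\le p\le M$, so $H_{\bq}(1/h)\le\ell h^2$. Covering $G(0,1)$ by sets of diameter $ch$, we obtain
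\[
\int\min\Big\{4,\frac{32}{\ell D}\Big\}d\mu\le4\int e^2d\mu+\frac{CH_{\bq}(1/h)}{\ell}\le4\int e^2d\mu+Ch^2 .
\]
Lemma~\ref{lem:decomp} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:optimal}(ii) and \ref{thm:regular}(ii)]
We absorb the bandwidth into the kernel and write $K_h(z)=\psi(\|z\|_\circ)$. Let $\Psi$ be the family of available profiles $\psi$. For Theorem~\ref{thm:optimal}, it contains all nonincreasing profiles with $\psi(0)=1$, and $\gamma=\gamma^*$. For Theorem~\ref{thm:regular}, it consists of the dilations of one regular profile $\phi$, and $\gamma=\greg$. Constants $c_0$, $C_0$ and $C$ do not depend on $\ell$ or $\psi$.

If $\gamma=a_M$, let all machines vanish and let $Y=g^*(X)=\pm\ell^{-\gamma/2}$ with equal probabilities. The aggregate is constant in $x$, so its risk is at least $\ell^{-\gamma}$.

Assume from now on that $\gamma<a_M$. Then $2/(M+2)\le\gamma\le2/3$, and by continuity one of the inequalities defining $\gamma$ is an equality. Put
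\[
\Lambda=\log\ell,\qquad\rho=\ell^{-\gamma/2}\Lambda^{-5},\qquad q_m=\ell^{-(a_m-\gamma)_+/2}\quad(1\le m<M),
\]
and take $\ell$ so large that $\ell^{-1/2}\le\rho\le1/16$.

\medskip
\emph{Step 1: the distribution.} The input is $X=Z\in\R^M$, and the machines are its coordinates. A \emph{level} is a power of two $\lambda\in[\rho,1/8]$. There are at most $\Lambda$ levels. Let $\pi_\lambda$ be the law of
\[
\tau\,(1+q_1\xi_1,\dots,1+q_{M-1}\xi_{M-1},1),
\]
where $\tau$ is uniform on $[\lambda,2\lambda]$, the $\xi_m$ are uniform on $[-1,1]$, and these variables are independent. Level $\lambda$ receives the mass $\rho^2/(4\lambda^2)$. These masses add up to at most $1/3$. The law of $(Z,Y)$ is as follows.
\begin{itemize}
\item On a level $\lambda\le1/16$, $Z$ has law $\pi_\lambda$ and $Y=Z_M$.
\item On the top level $\lambda=1/8$, $Z$ is uniform on $\lceil16\ell\rho^2\rceil$ atoms, drawn once and independently from $\pi_{1/8}$, and $Y$ is Bernoulli with mean $Z_M$. Each atom has mass between $1/(2\ell)$ and $1/\ell$.
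\item With the remaining probability, $Z=0$ and $Y=0$.
\end{itemize}
Here $Z_M$ denotes the last coordinate of $Z$, and below we write $Z^{(1)},\dots,Z^{(\ell)}$ for the sample points. We have $g^*(z)=z_M$, so the last machine is exact. Whatever the atoms are,
\[
\E Y\le\sum_\lambda\frac{\rho^2}{2\lambda}\le\rho,\qquad \Risk(r_{k,m})\le q_m^2\,\E Z_M^2\le q_m^2\rho^2\Lambda\le\ell^{-a_m}\quad(m<M).
\]
The law therefore belongs to $\mathcal P_\ell(\ba)$. From now on, probabilities include the draw of the atoms.

On level $\lambda$ we have $\|z\|_\circ\le C_0\lambda$, so all distances are at most $\Delta=C_0/4$. Conditioning on $\tau$ shows that, for all $y$, $u>0$ and $0\le p\le M$,
\begin{equation}\label{eq:small}
\pi_\lambda(\|z-y\|_\circ\le u)\le C\prod_{m=0}^{M-1}\min\Big\{1,\frac u{q_m\lambda}\Big\}\le\frac C{P_p}\Big(\frac u\lambda\Big)^p .
\end{equation}

Call $\psi\in\Psi$ \emph{accurate} if its aggregate satisfies $\int(g_n-g^*)^2d\mu<\rho^2/256$. We shall prove that, for large $\ell$, with probability at least $1/20$ no profile is accurate. The same then holds conditionally on some fixed choice of the atoms. For that choice, every way of selecting $\psi$ has risk at least $\rho^2/5120$, which exceeds $\ell^{-\gamma}\Lambda^{-11}$ for large $\ell$.

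\medskip
\emph{Step 2: attraction.} For a nonincreasing function $F\ge0$, define
\[
U_F(z)=\sum_{i:\ Z^{(i)}\ne z}Y_i\,F(\|Z^{(i)}-z\|_\circ),
\]
and let $I(F,\lambda)$ be the mean of $U_F(Z)$ over a new input $Z$ on level $\lambda$. This is a function of the atoms and the sample.

Let $\psi$ be accurate and $\lambda\le1/16$. Then $\int g_n\,d\pi_\lambda\ge\lambda/2$. Otherwise, since $g^*\ge\lambda$ on this level, the level alone would contribute $\rho^2/16$ to the risk. With probability tending to one, at least $\ell/2$ sample points lie at the origin. The denominator of $g_n$ on level $\lambda$ is then at least $\ell\psi(C_0\lambda)/2$, while its numerator is $U_\psi$ almost everywhere. On this event, every accurate $\psi$ satisfies
\begin{equation}\label{eq:attract}
\psi(C_0\lambda)\le\frac4{\ell\lambda}\,I(\psi,\lambda)\qquad\text{for all levels }\lambda\le1/16 .
\end{equation}

Next, let $F$ be deterministic and let $\lambda$ be any level. Sample points at the origin contribute nothing to $U_F$. Those on levels other than $\lambda/2,\lambda,2\lambda$ are at distance at least $c_0\lambda$ from level $\lambda$. The three remaining levels contribute at most $2\rho^2/\lambda$ to $\E Y$. Hence
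\begin{equation}\label{eq:mean}
\E I(F,\lambda)\le\ell\rho\,F(c_0\lambda)+\frac{2\ell\rho^2}\lambda\sup_y\int F(\|z-y\|_\circ)\,\pi_\lambda(dz).
\end{equation}
This also holds on the top level, because points equal to $z$ are excluded from $U_F(z)$ and the different atoms are independent with law $\pi_{1/8}$.

\medskip
\emph{Step 3: improving a tail bound.} Let $\theta\ge1$ be deterministic, possibly depending on $\ell$, and let $c\ge0$ be fixed. We say that $\mathcal E(p,\theta,c)$ holds if, with probability tending to one, every accurate $\psi$ satisfies
\[
\psi(t)\le\Lambda^c\,\theta\,(\rho/t)^p\qquad\text{for all }0<t\le\Delta .
\]
We claim that, for $0\le p\le M$ and $\theta'=\theta/P_p$,
\begin{equation}\label{eq:boot}
\mathcal E(p,\theta,c)\quad\Longrightarrow\quad\mathcal E(p+1,\theta',c+4)\ \text{ and }\ \mathcal E(p+2,\theta',c+8).
\end{equation}

Let $F(t)=\min\{1,\theta(\rho/t)^p\}$ and $x=\theta'(\rho/\lambda)^p$, so that $x\ge\rho^M$. By \eqref{eq:small}, the $\pi_\lambda$-probability that $F(\|z-y\|_\circ)>\alpha$ is at most $Cx/\alpha$ for $0<\alpha<1$. Thus
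\begin{equation}\label{eq:layer}
\sup_y\int F(\|z-y\|_\circ)\,\pi_\lambda(dz)\le\int_0^1\min\{1,Cx/\alpha\}\,d\alpha\le C\Lambda\,\theta'(\rho/\lambda)^p .
\end{equation}
Since $\theta\le\theta'$ and $\rho\le\lambda$, \eqref{eq:mean} gives $\E I(F,\lambda)\le C\Lambda\,\ell\lambda\,\theta'(\rho/\lambda)^{p+1}$. By Markov's inequality and a union bound, with probability at least $1-1/\Lambda$ no $I(F,\lambda)$ exceeds $\Lambda^2$ times this bound. With probability tending to one, accurate profiles satisfy $\psi\le\Lambda^cF$ on $(0,\Delta]$. Then \eqref{eq:attract} yields
\[
\psi(C_0\lambda)\le C\Lambda^{c+3}\theta'(\rho/\lambda)^{p+1}\qquad\text{for all levels }\lambda\le1/16 .
\]
This extends to all $t\in(0,\Delta]$ at the cost of a constant. For $t<2C_0\rho$, use $\psi\le1$. For larger $t$, use monotonicity and a level $\lambda\le1/16$ with $C_0\lambda\le t\le4C_0\lambda$. Absorbing the constant into one more factor $\Lambda$ proves $\mathcal E(p+1,\theta',c+4)$.

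Now let $F'(t)=\min\{F(t),\theta'(\rho/t)^{p+1}\}$. With probability tending to one, accurate profiles satisfy $\psi\le\Lambda^{c+4}F'$ on $(0,\Delta]$. In \eqref{eq:mean}, bound the first term using the new power and the second using \eqref{eq:layer}. For every level, this gives
\begin{equation}\label{eq:improved}
\E I(F',\lambda)\le C\Lambda\,\ell\lambda\,\theta'(\rho/\lambda)^{p+2}.
\end{equation}
Repeating the previous argument with $F'$ proves $\mathcal E(p+2,\theta',c+8)$, and so \eqref{eq:boot}.

\medskip
\emph{Step 4: isolation.} Suppose that $\mathcal E(p,\theta,c)$ holds for some $p\le M$, and that
\begin{equation}\label{eq:iso}
\ell\,\rho^{p+2}\,\theta/P_p\le\Lambda^{-c-6}.
\end{equation}
Call a top-level atom $z$ \emph{isolated} if it occurs exactly once in the sample, with response $0$, and if $\Lambda^{c+4}U_{F'}(z)\le1/16$. A given atom meets the first requirement with probability at least
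\[
\tfrac12(1-1/\ell)^{\ell-1}\cdot\tfrac34>0.137 .
\]
By \eqref{eq:improved} with $\lambda=1/8$, \eqref{eq:iso} and Markov's inequality, the expected proportion of atoms that fail the second requirement is $O(1/\Lambda)$. For large $\ell$, the expected proportion of isolated atoms therefore exceeds $1/8$. With probability at least $1/16$, their proportion is at least $1/16$, and their total mass is then at least $\rho^2$.

At an isolated atom, the denominator of $g_n$ is at least $\psi(0)=1$. If $\psi\le\Lambda^{c+4}F'$ on $(0,\Delta]$, it follows that $g_n(z)\le1/16$, whereas $g^*(z)\ge1/8$. The risk of such a profile is at least $\rho^2/256$, so it is not accurate. But with probability tending to one, all accurate profiles obey this envelope. Hence, for large $\ell$, with probability at least $1/20$ no profile is accurate.

\medskip
\emph{Step 5: conclusion.} The property $\mathcal E(0,1,0)$ is trivial, and \eqref{eq:boot} gives $\mathcal E(1,1,4)$. Since $w_{p+2}=w_pP_p$, induction gives $\mathcal E(p,1/w_p,4p)$ for all $p\le M$. For Theorem~\ref{thm:optimal}, choose $p$ for which \eqref{eq:star} is an equality. Then
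\[
\ell\rho^{p+2}/(w_pP_p)=\Lambda^{-5(p+2)}\le\Lambda^{-4p-6},
\]
and Step 4 applies.

For Theorem~\ref{thm:regular}, we have $\psi(t)=\phi(t/h)$, with $\phi(t_0)>0$ for some $t_0>0$. Apply $\mathcal E(1,1,4)$ at $t=\min\{t_0h,\Delta\}$. Since $\Lambda^4\rho\to0$, with probability tending to one all accurate bandwidths satisfy $h\le\Lambda^5\rho$. Monotonicity and integrability give $\phi(t)\le\min\{1,Ct^{-M}\}\le Ct^{-p}$ for $1\le p\le M$. Thus $\mathcal E(p,1,5p+1)$ holds. Choose $p$ for which \eqref{eq:reg} is an equality. Then
\[
\ell\rho^{p+2}/P_p=\Lambda^{-5(p+2)}\le\Lambda^{-5p-7},
\]
and Step 4 applies again.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Put $q=\ell^{-(a-\gamma)/2}$ and $e(z)=12\dist(z,S)/q$. Then $\E\,e(Z)^2\le144h^2$. We check that $e$ is a $(\bq,36^sB)$-gauge.

Let $0<u\le\lambda$ and $u'=\max\{u,q\lambda\}$. The points of $G(y,\lambda)$ lie within $q\lambda/12$ of $S$. Their nearest points in $S$ form a set of diameter at most $3\lambda$, which is covered by $B(36\lambda/u')^s$ balls of radius $u'/12$. The concentric balls of radius $u'/6$ cover $G(y,\lambda)$. If $u'\le3u$, each of them has diameter at most $u$. Otherwise, the usual volume bound covers each of them by $(1+2u'/(3u))^M\le(u'/u)^M$ balls of radius $u/2$. In both cases, the total number of sets is at most
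\[
36^sB(\lambda/u)^s(u'/u)^{M-s}=36^sB\,H_{\bq}(\lambda/u).
\]

We have $v_p=1$ for $p\le s+2$ and $v_{s+2+j}=q^{\lceil j/2\rceil}$. The number of $v_p$ exceeding $h/4$ is thus at most
\[
s+2+\frac{2\log(4/h)}{\log(1/q)}\le s+2+\frac{2(4+\gamma)}{a-\gamma},
\]
which depends only on $a$ and $s$. Moreover, $w_{s+1+p}=q^{\lfloor p^2/4\rfloor}$ for $1\le p\le M-s+1$. The definition of $\gamma_s(a)$ gives $w_{s+1+p}h^{-(s+1+p)}\le\ell$, and the case $p=1$ covers all smaller indices in \eqref{eq:max}. Hence $\phi_{\bq}(1/h)\ge1/\ell$, and Proposition~\ref{prop:oracle} yields
\[
\E|g_n(Z)-\eta(Z)|^2\le C\big[\E|f(Z)-\eta(Z)|^2+\ell^{-\gamma}\log\ell\big].
\]
The first assertion follows from \eqref{eq:pyth}. For the second, take $f=\eta$ and apply \eqref{eq:pyth} to $g_n$ and to each coordinate function.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:adapt}]
Take $h$, $\bq$, $e$ and $f$ as in the proof of Theorem~\ref{thm:optimal}(i), and recall that $h\ge\ell^{-1/3}$. Round $h$ and each $\max\{q_m,h\}$ up to a power of two. This gives a grid point $(h',\bq')$.

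Since $H_{\bq'}\ge H_{\bq}$, the function $e$ is a $(\bq',B)$-gauge. Each $v_p$ is a product of distinct $q_m$'s, so $v_p'\le2^M\max\{v_p,h\}$. It follows that
\[
\phi_{\bq'}(1/h')\ge2^{-M(M+2)}\phi_{\bq}(1/h)\ge2^{-M(M+2)}/\ell .
\]
By Proposition~\ref{prop:oracle}, applied to $\lceil\ell/2\rceil$ points, and \eqref{eq:pyth}, this candidate has excess risk at most $C\ell^{-\gamma^*}\log\ell$.

We finally use Theorem 7.1 of \cite{GKKW02}. It states that, when the response and all $\mathcal N$ candidates are bounded by one, the candidate minimizing the quadratic error on $\ell'$ independent points has excess risk at most twice the smallest one plus $C(1+\log\mathcal N)/\ell'$, with $C$ absolute. Here $\mathcal N\le(1+\log_2\ell)^M$, $\ell'=\lfloor\ell/2\rfloor$ and $\gamma^*\le2/3$, so the last term is also at most $C\ell^{-\gamma^*}\log\ell$.
\end{proof}

\end{document}
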